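# Undecidability and universality of sparse local cuts for mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The local-cuts method finds cutting planes for a mixed-integer program in its images under low-dimensional linear mappings. When the mappings are coordinate projections, the cuts are sparse. We study what can be obtained by iterating sparse cuts on bounded mixed 0–1 programs. Fix $K\ge2$, and take any class of cuts that includes the lift-and-project cuts with two nonzero coefficients, and in which every cut has at most $K$ nonzeros and follows from the integrality of at most $K$ linear forms. It is undecidable whether the class closes all of the integrality gap or none of it, even for programs with a fixed number $n$ of variables. No computable function bounds the number of rounds, or the length of the coefficients, needed to improve the LP bound, whereas $n$ rounds of dense cuts always close the gap. We also characterize the possible limits. A bounded set is a projection of the limit of sparse lift-and-project cuts, for some program and some sparsity bound, if and only if it is defined by a recursively enumerable system of rational linear inequalities. In contrast, the limit is a computable polytope for any finite list of mappings that have one continuous coordinate each.

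**Mathematics Subject Classification** 90C11 · 90C57 · 03D35

## 1 Introduction

A rational polytope $P\subseteq\mathbb R^n$ and a set $I\subseteq[n]=\{1,\dots,n\}$ define the mixed-integer set

$$P_{IP}=\{x\in P:\ x_j\in\mathbb Z,\ \forall j\in I\}. \tag{1}$$

Minimizing a linear function over $P_{IP}$ is a *mixed-integer programming* (MIP) problem, and minimizing it over $P$ is its LP relaxation. The difference between the two values is the *integrality gap*. We call $P$ a *mixed 0–1 polytope* if it confines each integer variable to $[0,1]$. All programs in this paper are bounded.

When cuts may have any number of nonzeros, the outcome of adding them round after round is well understood. For a mixed 0–1 polytope, replacing the current relaxation $Q$ by $\operatorname{conv}\{x\in Q:x_j\in\{0,1\}\}$, once for each $j\in I$, produces $\operatorname{conv}(P_{IP})$; see Balas et al. [3]. With general integer variables, finitely many rounds of split cuts may not suffice [7], but the rounds still converge to $\operatorname{conv}(P_{IP})$ [9,17].

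Dense cuts slow down the LP solver, and MIP codes therefore prefer sparse ones. The *local cuts* of Applegate et al. [1] build this economy into the separation routine, which works with a small image of the problem. Chvátal, Cook and Espinoza [5] carried the method over to general MIP. They compared cuts with full support to cuts involving only the objective function and a few branching variables, found the latter hundreds of times faster to use, and asked how much of the gap is given up by working in the smaller space. In rational arithmetic they also had to cap the length of coefficients, and on one instance they saw the bound improve when the cap was raised from 320 to 3,200 bits.

Dey, Molinaro and Wang [11,12] analyzed the polytope defined by all sparse inequalities that are valid for $P_{IP}$. A solver does not have access to these inequalities. It must derive each cut from the formulation and from earlier cuts, which are sparse too. For pure 0–1 problems, this restriction is studied in proof complexity under the name *width*. Razborov [19] showed that cutting-plane proofs of small width can require exponentially many rounds, and related trade-offs appear in [4,10].

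We show that in the presence of continuous variables the cost of sparsity has no computable bound. Our results compare two classes of cuts. The weak class consists of lift-and-project cuts with few nonzeros. The strong class consists of all cuts with at most $K$ nonzeros that follow from the integrality of $K$ arbitrary integer linear forms; it includes every split cut, and hence every Gomory mixed-integer cut, with at most $K$ nonzeros. Nonzeros are counted in the variables of the formulation, and no new variables may be introduced.

- For each $K\ge2$ there is a family of mixed 0–1 programs, differing only in two equations, that have LP value 0 and optimal value 1. Each program describes a computation. If it halts, lift-and-project cuts with two nonzeros close the gap. If it does not, the strong class cannot move the LP value at all. Thus, for any class between the two, the attainable bound cannot be computed or even approximated (Theorem 10 and Corollary 11).
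- A bounded set in $\mathbb R^k$ is a projection of the limit of lift-and-project cuts with $k+3$ nonzeros, for some mixed 0–1 polytope, exactly when its defining inequalities can be listed by an algorithm. The same holds for the strong class with any $K\ge k+3$ (Theorem 12). In particular, the best bound attainable on a single feasible program can be an uncomputable real number.
- If the cuts come from a finite list of mappings with one continuous coordinate each, as with the disjunctive mappings of [5], the limit is a computable polytope (Theorem 14). For coordinate projections, undecidability therefore begins exactly in dimension three.

Unlike Jeroslow's theorem on quadratic integer programs [13], these results concern optimization problems that are themselves solvable by finite enumeration. The undecidability comes entirely from the restriction on the cuts.

The proofs borrow several ideas. Placing the configurations of a machine on a parabola, so that convex hulls create no spurious ones, is due to Monniaux [15,16], who used it to study polyhedral invariants of programs. Counters are stored as prime powers, following Minsky [14]. Our lower bound exhibits points that survive each round, in the manner of Chvátal et al. [6]. It uses a relative of the indexing gadget [18], together with local distributions [20] that are updated as in a pebble game [2].

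Section 2 defines closures and derivations. In Sect. 3 we build programs on which sparse cuts enforce a given system of inclusions between convex sets, and in Sect. 4 we limit what else such cuts can derive. Section 5 writes a counter machine as a system of inclusions. The main theorems follow in Sect. 6, and Sect. 7 lists some open questions.

## 2 Closures via derivations

A *mapping* is a pair $(G,M)$ of matrices with $n$ columns, where $G$ is rational, and $M$ is integral and vanishes in the columns outside $I$. For a compact convex set $Q$, let $Q_M=\{x\in Q: Mx\text{ is integral}\}$. A *cut for $Q$* from this mapping is a rational inequality

$$f^TGx\le f_0$$

that is valid for $Q_M$. Such a cut can be found in the image of $Q$ under $x\mapsto(Gx,Mx)$. A *catalog* is a set of mappings. Two catalogs play the main role.

- $\mathcal E_k$: the matrix $G$ selects at most $k$ variables, and $M$ selects one integer variable.
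- $\mathcal L_K$: the matrix $G$ selects at most $K$ variables, and $M$ has at most $K$ rows.

For mixed 0–1 polytopes, the $\mathcal E_k$-cuts are the lift-and-project cuts with at most $k$ nonzeros. The $\mathcal L_K$-cuts are the lattice cuts of Dash et al. [8] from $K$ integer forms, restricted to $K$ nonzeros. They include every inequality with at most $K$ nonzeros that is valid for all leaves of a tree branching on at most $K$ integer forms. Note that $\mathcal E_k\subseteq\mathcal L_K$ for $k\le K$.

Adding all cuts from a catalog $\mathcal C$ to $Q$ gives the compact convex set

$$\mathcal C(Q)=\{x\in Q:\ Gx\in\operatorname{conv}(GQ_M),\ \forall (G,M)\in\mathcal C\}. \tag{2}$$

Let $\mathcal C^t(Q)$ be the result of $t$ such rounds, and let $\mathcal C^\infty(Q)=\bigcap_t\mathcal C^t(Q)$ be the *closure*. These operators are monotone in $Q$. We call $Q$ *stable* if $\mathcal C(Q)=Q$. A *derivation* from $P$ is a finite sequence of inequalities, each a cut for the polytope defined by $P$ and the preceding inequalities.

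**Lemma 1** (Closures) *For a rational polytope $P$, the closure $\mathcal C^\infty(P)$ is the largest stable subset of $P$. It is the intersection of a decreasing sequence of polytopes $Q_t$, each obtained from $P$ by a derivation.*

*Proof* There are countably many derivations, and a concatenation of derivations is a derivation. Let $Q_t$ be obtained from the first $t$ of them, and let $F=\bigcap_tQ_t$. The inequalities of a derivation of length $t$ are valid for $\mathcal C^t(P)$, so $\mathcal C^\infty(P)\subseteq F$.

Let $f^TGx\le f_0$ be a cut for $F$ from $(G,M)$, and let $\varepsilon>0$ be rational. The compact sets $\{x\in(Q_t)_M:f^TGx\ge f_0+\varepsilon\}$ decrease to the empty set, so one of them is empty. Hence $f^TGx\le f_0+\varepsilon$ occurs in a derivation and is valid for $F$. Thus $F$ is stable. Finally, by monotonicity, every stable subset of $P$ lies in every $\mathcal C^t(P)$. □

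We will also add an integer variable $z$ to a program. Deleting its column from $G$ and $M$ shows, by induction on $t$, that

$$Q\times\{0\}\subseteq Q'\quad\Longrightarrow\quad\mathcal L_K^t(Q)\times\{0\}\subseteq\mathcal L_K^t(Q'). \tag{3}$$

## 3 Enforcing inclusions between convex sets

Fix a box $B=[-U,U]^d$, with $U$ a positive integer. For a rational polytope $R\subseteq B\times B$ and a set $X\subseteq B$, let

$$RX=\{y:(y,x)\in R\text{ for some }x\in X\}.$$

This set is convex if $X$ is. A *rule system* has finitely many *types* and $r$ *rules*. Each rule is an inclusion

$$X_i\subseteq\operatorname{conv}\big(\{0\}\cup R_1X_{i_1}\cup\dots\cup R_qX_{i_q}\big), \tag{4}$$

where $q\ge1$ and $i,i_1,\dots,i_q$ are types. We call $i$ the *head* of the rule and the sets $R_jX_{i_j}$ its *terms*. We assume that every type is the head of at least one rule. A *solution* assigns a compact convex set $X_i\subseteq B$ to each type so that all rules hold.

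*The program.* For a positive integer $m$ we define a mixed 0–1 polytope $P(m)$. Its variables are divided into $m$ *cells*. Cell $a$ contains a continuous *register* $x^{i,a}\in B$ for each type $i$, and a *chain* for each rule.

The chain for rule (4) has $qm$ *slots*. These are the pairs $(j,b)\in[q]\times[m]$, numbered $e=1,\dots,qm$ in some fixed order. Slot $e$ has its own binary variable $s_e$ and continuous vector $y_e\in B$. Describe $R_j$ within $B\times B$ by $\Gamma_j(y,x)\le0$, where $\Gamma_j$ is a vector of rational affine functions, and let $\Lambda$ be a positive integer bounding these functions from above on $B\times B$. The constraints of the chain are

$$y_0=0,\qquad y_{qm}=x^{i,a}, \tag{5a}$$

$$\|y_e-y_{e-1}\|_\infty\le4Us_e,\qquad\forall e, \tag{5b}$$

$$\Gamma_j(y_e,x^{i_j,b})\le2\Lambda(1-s_e)\mathbf 1,\qquad\forall e=(j,b). \tag{5c}$$

Thus $s_e=0$ passes on the preceding value, while $s_e=1$ reads a new value from cell $b$ through $R_j$.

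For a fixed system, $P(m)$ has $O(m^2)$ variables. The all-zero vector is an integer solution. Constraint (5b) is vacuous when $s_e\ge\frac12$, and (5c) is vacuous when $s_e\le\frac12$. Setting all binary variables to $\frac12$ therefore extends any choice of register values to a point of $P(m)$.

**Lemma 2** (Stable sets give solutions) *Let $F$ be a compact convex set that is stable for $\mathcal E_d$ and whose points satisfy the constraints of $P(m)$; it may have further coordinates. Let $X_i$ be the convex hull of all values taken on $F$ by registers of type $i$. Then $(X_i)$ is a solution.*

*Proof* We may assume $F\ne\emptyset$. Fix a chain, and let $Y_e$ be the set of values of $y_e$ on $F$. Since $y_e$ has $d$ coordinates, (2) shows that each point of $Y_e$ is a convex combination of values taken at points of $F$ with $s_e\in\{0,1\}$. By (5b) and (5c),

$$Y_e\subseteq\operatorname{conv}(Y_{e-1}\cup R_jX_{i_j}),\qquad e=(j,b).$$

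Induction from $Y_0=\{0\}$ places $Y_{qm}$ in the right-hand side of (4). By (5a), this covers the values of $x^{i,a}$ for every $a$. □

## 4 Building points that survive local cuts

We now prove a partial converse for the much larger catalog $\mathcal L_K$. The idea is that a sparse cut sees only a few cells. When these cells are required to read their values from somewhere, they can be sent to cells that the cut does not see.

### 4.1 Models and states

A *model* of a rule system is a set of *nodes*. Each node $\sigma$ has a type, a *value* $x(\sigma)\in B$, and a *height* $h(\sigma)\in\{0,1,\dots,\infty\}$. For each rule (4) whose head is its type, $\sigma$ has a *label* $j\in[q]$. If $h(\sigma)\ge1$, it also has a *successor* $\sigma'$ for this rule, of type $i_j$, such that

$$(x(\sigma),x(\sigma'))\in R_j,\qquad h(\sigma')\ge h(\sigma)-1.$$

The *signature* $\varphi(\sigma)$ is a vector with one block for each term of each of these rules. The block is $(1,x(\sigma))$ if the term is the label of $\sigma$ for that rule, and zero otherwise. The model is *spanning* if every type has nodes of infinite height, and their signatures affinely span the signatures of all nodes of that type.

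Fix a spanning model and an integer $K\ge1$. A *filling* is a tuple $\sigma=(\sigma_i)$ containing one node of each type. Its height is the least height of its nodes, and its signature is the concatenation of their signatures. Let $\rho$ be a rule with head $i$. The *$\rho$-successor* of a filling of positive height is obtained by inserting the successor of $\sigma_i$ for $\rho$ in place of the node of the same type. This lowers the height by at most one.

Choose a finite set $\Sigma$ of fillings of infinite height whose signatures affinely span the signatures of all fillings. Let $\mu$ be the uniform distribution on $\Sigma$, and let $\bar\varphi$ be its mean signature. Signatures are bounded, and $\bar\varphi$ lies in the relative interior of $\operatorname{conv}\varphi(\Sigma)$. Hence there is an $\eta\in(0,\frac12]$ such that, for every $\varepsilon\in[0,\eta]$ and every convex combination $\psi$ of signatures of fillings,

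$$\bar\varphi=\varepsilon\psi+(1-\varepsilon)\psi'\quad\text{for some }\psi'\in\operatorname{conv}\varphi(\Sigma). \tag{6}$$

We set

$$L=K(3r+2)+1,\qquad m=L+1+\lceil4rK^2/\eta\rceil. \tag{7}$$

A filling $\sigma$ and a vector of *addresses* $\beta\in[m]^r$ determine values $\chi(\sigma,\beta)$ for the variables of one cell. The register of type $i$ is set to $x(\sigma_i)$. In the chain for a rule $\rho$ with head $i$, the *active* slot is $e=(j,\beta_\rho)$, where $j$ is the label of $\sigma_i$. We set $s_e=1$ and all other binary variables of the chain to 0. The vectors $y_{e'}$ are 0 for $e'<e$, and equal $x(\sigma_i)$ for $e'\ge e$. We will use the following property, which is immediate from the definitions.

(∗) Each coordinate of $\chi(\sigma,\beta)$ depends on at most one address, and for fixed $\beta$ it is a linear function of $\varphi(\sigma)$.

Fix a node $\sigma_0$, of type $i_0$, and complete it to a filling $\sigma^1$ with nodes of infinite height. A *state* $\omega$ consists of:

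- a set $A\subseteq[m]$ of *pinned* cells, with $1\in A$ and $|A|\le L$;
- a filling $\sigma^a$ for each $a\in A$, where $\sigma^1$ is the one just fixed;
- a set $D\subseteq A$ of *decided* cells, with addresses $\beta^a\in A^r$ for each $a\in D$.

We require that, whenever $a\in D$ and $(j,b)$ is the active slot of $\chi(\sigma^a,\beta^a)$ for a rule (4),

$$\big(x(\sigma^a_i),x(\sigma^b_{i_j})\big)\in R_j. \tag{8}$$

The height of a state is the least height of its fillings.

Each state defines a point $x(\omega)$. A decided cell $a$ receives the values $\chi(\sigma^a,\beta^a)$. An undecided cell $a$ receives the expectation of $\chi(\sigma,\beta)$. Here $\sigma=\sigma^a$ if $a$ is pinned, and $\sigma$ is drawn from $\mu$ otherwise. Independently, $\beta$ is a uniformly random vector of distinct addresses outside $A\cup\{a\}$. Each address is then uniform on a set of size

$$m_a=m-|A\cup\{a\}|\ge m-L-1.$$

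**Lemma 3** *For every state $\omega$, the point $x(\omega)$ belongs to $P(m)$ and has $x^{i_0,1}=x(\sigma_0)$.*

*Proof* The bounds, (5a) and (5b) involve a single cell and hold for every $\chi(\sigma,\beta)$, so they hold for expectations. In an undecided cell, every binary variable has value at most $1/m_a\le\frac12$, and (5c) is vacuous. In a decided cell, (5c) is vacuous except at the active slots. There it follows from (8), since a pinned cell holds the values of its filling in its registers. The last statement follows in the same way. □

### 4.2 Deciding the cells seen by a cut

Given a set $T$ of at most $K$ cells, we want to decide all of them without changing their expected values. The difficulty is that a cell of $T$ may address another cell of $T$, which forces the filling of the second cell. Algorithm 1 allows at most one new event of this kind, and compensates for it when there is none.

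---

**Algorithm 1** DECIDE$(\omega,T)$

**Require:** $\omega$ is a state of height at least 2, with pinned set $A$ and decided set $D$; $|T|\le K$.

1. $V\leftarrow T\setminus A$ and $W\leftarrow[m]\setminus(A\cup T)$. Cells in $A$ keep their fillings, and cells in $T\cap D$ keep their addresses.
2. Choose at most one triple $(a,\rho,b)$ with $a\in T\setminus D$, $\rho\in[r]$, $b\in V\setminus\{a\}$, each with probability $1/m_a$.
3. **if** $(a,\rho,b)$ was chosen **then** fill the cells of $V\setminus\{b\}$ independently from $\mu$, fill $b$ with the $\rho$-successor of $\sigma^a$, and set $\beta^a_\rho\leftarrow b$.
4. **else** fill each $b\in V$ independently from a distribution $\mu_b$ on $\Sigma$, specified below.
5. Assign distinct, uniformly random elements of $W$ to the addresses $\beta^a_\rho$, $a\in T\setminus D$, that are not yet set. Fill each such cell $\beta^a_\rho$ with the $\rho$-successor of $\sigma^a$.
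6. **return** the state with decided set $T$ whose pinned cells are cell 1, the cells of $T$, and their addresses.

---

**Lemma 4** (Deciding cells) *Let $\omega$ have height at least $h+2$, where $h\ge0$. For suitable $\mu_b$, Algorithm 1 returns a random state $\omega'$ of height at least $h$, with at most $K(r+1)+1$ pinned cells, such that $\mathbb E\,x(\omega')$ agrees with $x(\omega)$ on all variables in the cells of $T$.*

*Proof* There are at most $rK^2$ triples. By (7), their total probability $\varepsilon$ is at most $\eta$. For $b\in V$, let $\psi$ be the expected signature of $\sigma^b$ given that a triple is chosen, and let $\mu_b$ have mean signature $\psi'$ as in (6). If $\varepsilon=0$, take $\mu_b=\mu$. In either case $\mathbb E\,\varphi(\sigma^b)=\bar\varphi$.

Step 5 is possible because $|W|\ge m-L-K\ge rK$. Every filling used is at most two successor steps from an old filling or a member of $\Sigma$, so the height is at least $h$. Condition (8) is inherited by the cells of $T\cap D$, and holds by construction for the other cells of $T$. The bound on the number of pinned cells is clear.

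The cells of $T\cap D$ do not change. Fix $a\in T\setminus D$ and a rule $\rho$. Put $\varphi_a=\varphi(\sigma^a)$ if $a\in A$, and $\varphi_a=\bar\varphi$ otherwise, so that $\mathbb E\,\varphi(\sigma^a)=\varphi_a$. By (∗), it suffices to show that

$$\mathbb E\big[\varphi(\sigma^a)\,\mathbf 1\{\beta^a_\rho=b\}\big]=\varphi_a/m_a,\qquad\forall b\notin A\cup\{a\}. \tag{9}$$

These $m_a$ values of $b$ are the elements of $V\setminus\{a\}$ and of $W$. For $b\in V\setminus\{a\}$, the event $\beta^a_\rho=b$ means that $(a,\rho,b)$ was chosen. It has probability $1/m_a$, and on this event $\sigma^a$ is either the old filling or is drawn from $\mu$. This gives (9). For $b\in W$, the left-hand side of (9) does not depend on $b$, by the symmetry of step 5. Since the sum over all $b$ is $\varphi_a$, equation (9) holds for these values too. □

### 4.3 Making the integer forms integral

The matrix $M$ may involve the binary variables of every cell. Even so, deciding $K$ further cells gives enough freedom to reach an integer point.

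**Lemma 5** (Reaching the lattice) *Let $\omega$ be a state of height at least $h+K$, where $h\ge0$, with decided set $T$ and at most $K(r+1)+1$ pinned cells. Let $M$ be an integer matrix with at most $K$ rows, supported on the binary variables. Then some convex combination $x$ of points defined by states of height at least $h$ agrees with $x(\omega)$ on the cells of $T$ and makes $Mx$ integral.*

*Proof* We enlarge the pinned set $A$ in stages, while building a list of cells $a_1,\dots,a_p$ and linearly independent integer vectors $\delta_1,\dots,\delta_p$. Let $\Delta$ be the span of these vectors; initially $p=0$.

Consider a cell $a$ that is neither in $T$ nor on the list. A *pattern* for $a$ is a pair $(\sigma,\beta)$, where $\sigma=\sigma^a$ if $a\in A$ and $\sigma\in\Sigma$ otherwise, and $\beta$ has distinct entries outside $A\cup\{a\}$. Its *contribution* is the integer vector obtained by applying the columns of $M$ for cell $a$ to $\chi(\sigma,\beta)$.

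Suppose some such cell has two patterns $(\sigma,\beta)$ and $(\sigma',\beta')$, with no address in common, whose contributions differ by a vector outside $\Delta$. Append the cell to the list, and let the next $\delta$ be the second contribution minus the first. Add $a$ and the $2r$ addresses to $A$. Fill cell $\beta_\rho$ with the $\rho$-successor of $\sigma$, and cell $\beta'_\rho$ with the $\rho$-successor of $\sigma'$. If $a$ was already pinned, then $\sigma=\sigma'=\sigma^a$. Otherwise $a$ is not an address of any chosen pattern or decided cell, and never becomes one, so its filling may be left open.

The process stops after $p\le K$ stages. Each stage lowers the least height by at most one, and at the end $|A|\le K(r+1)+1+K(2r+1)=L$.

For $\xi\in\{0,1\}^p$, decide each $a_l$ by its first pattern if $\xi_l=0$, and by its second if $\xi_l=1$. This gives a state $\omega_\xi$ of height at least $h$. All these states have the same pinned set, so their points differ only in the listed cells. They agree with $x(\omega)$ on $T$, and

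$$Mx(\omega_\xi)=Mx(\omega_0)+\sum_l\xi_l\delta_l.$$

Now take a cell that is undecided in $\omega_0$. Since $m-L-1\ge3r$, for any two of its patterns there is a third that shares no address with either. The process has stopped, so all contributions of this cell are congruent modulo $\Delta$. Its values in $x(\omega_0)$ are an average over patterns, and so it contributes an integer vector plus an element of $\Delta$. Decided cells contribute integer vectors. Therefore

$$Mx(\omega_0)=g+\sum_l\alpha_l\delta_l$$

with $g$ integral and the $\alpha_l$ real. Let the $\xi_l$ be independent with means $\lceil\alpha_l\rceil-\alpha_l$, and put $x=\mathbb E\,x(\omega_\xi)$. Then $Mx=g+\sum_l\lceil\alpha_l\rceil\delta_l$ is integral. □

**Theorem 6** *Fix a rule system with a spanning model. For every $K\ge1$ there is an $m=O(K^2)$ such that, for every node $\sigma_0$, of type $i_0$ say, and every integer $t\ge0$ with $h(\sigma_0)\ge(K+2)t$,*

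$$\mathcal L_K^t\big(P(m)\cap\{x^{i_0,1}=x(\sigma_0)\}\big)\ne\emptyset.$$

*Proof* Take $m$ from (7); it does not depend on $\sigma_0$. Write $Q$ for the intersection in the statement. We show by induction that $x(\omega)\in\mathcal L_K^t(Q)$ for every state $\omega$ of height at least $(K+2)t$. Lemma 3 gives the case $t=0$.

Let $\omega$ have height at least $(K+2)(t+1)$, so that $x(\omega)\in\mathcal L_K^t(Q)$. Consider a cut for $\mathcal L_K^t(Q)$ from a mapping $(G,M)\in\mathcal L_K$. The variables selected by $G$ lie in a set $T$ of at most $K$ cells. Apply Lemma 4, and then apply Lemma 5 to each outcome. This writes $Gx(\omega)$ as a convex combination of vectors $Gx$, where $Mx$ is integral and, by induction and convexity, $x\in\mathcal L_K^t(Q)$. Each such $x$ satisfies the cut, so $x(\omega)$ does too.

The state with $A=\{1\}$ and $D=\emptyset$ has height $h(\sigma_0)$, and the theorem follows. □

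## 5 Running a machine on a parabola

Let $d\ge2$ and $U\ge3$. A *machine* has counters $c\in\mathbb Z_+^\kappa$, a real *payload* $w\in[-U,U]^{d-2}$, and finitely many lines. Each line $\ell$ has one of the following forms.

- *Increment.* Add one to $c_j$ and go to $\ell'$.
- *Test.* If $c_j=0$, go to $\ell'$. Otherwise subtract one from $c_j$ and go to $\ell''$.
- *Linear step.* If $w\in H$, replace $w$ by $\theta_\ell(w)$ and go to $\ell'$. Otherwise stop.

In a linear step, $H$ is a rational polytope of payloads and $\theta_\ell$ is a rational affine map sending $H$ to payloads. Taking $H=\emptyset$ gives a halt instruction. For $d=2$ there is no payload, and we have ordinary counter machines. These compute every partial recursive function, and one of them has an undecidable set of inputs on which it halts [14]. The *running time* from a configuration $(\ell,c,w)$ is the number of steps completed before stopping, possibly $\infty$.

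Let $p_1=2,p_2,\dots,p_\kappa$ be distinct primes. Write points of $B$ as $(u,v,w)$, and define

$$\langle c\rangle=\prod_jp_j^{-c_j},\qquad[c,w]=\big(\langle c\rangle,\langle c\rangle^2,w\big).$$

Let $S_\alpha\subseteq B\times B$ be the relation that takes $(u,v,w)$ to $(\alpha u,\alpha^2v,w)$. For a linear step $\ell$, let $R_\ell\subseteq B\times B$ consist of the pairs $((u,v,w),(u,v,\theta_\ell(w)))$ with $w\in H$. For $\lambda=1,2$, let

$$\Theta_\lambda=\{1\}\times[\lambda,3]\times[-U,U]^{d-2}.$$

We name the types after their sets. There is a type $X_\ell$ for each line and a type $Y_\ell$ for each test. There are also types $Z_0,Z_1,\dots,Z_\kappa$ and $Z_*$. Abbreviate rule (4) by listing its terms after the symbol $\preceq$. A term written $\Theta_\lambda$ stands for $(\Theta_\lambda\times B)Z_0$, which is contained in $\Theta_\lambda$. The rules are

$$Z_j\preceq\Theta_1,\ \big(S_{1/p_i}Z_j\big)_{i\in[\kappa]\setminus\{j\}},\qquad j=0,\dots,\kappa, \tag{10a}$$

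$$Z_*\preceq\Theta_2,\ \big(S_{1/p_i}Z_*\big)_{i\in[\kappa]}, \tag{10b}$$

$$X_\ell\preceq Z_0,\qquad\text{for every line }\ell, \tag{10c}$$

$$X_\ell\preceq S_{p_j}X_{\ell'},\qquad\text{for an increment of }c_j, \tag{10d}$$

$$X_\ell\preceq Y_\ell,\ S_{1/p_j}X_{\ell''};\qquad Y_\ell\preceq Z_j;\qquad Y_\ell\preceq X_{\ell'},\qquad\text{for a test of }c_j, \tag{10e}$$

$$X_\ell\preceq R_\ell X_{\ell'},\ Z_*,\qquad\text{for a linear step}. \tag{10f}$$

The set $Z_0$ recognizes codes of counter vectors, and $Z_j$ recognizes those with $c_j=0$. The set $Z_*$ absorbs points that lie strictly above the parabola $v=u^2$; we need such points to obtain a spanning model.

Call a point *tight* if $u>0$ and $v=u^2$. Strict convexity gives the following fact.

(∗∗) If a tight point is a convex combination, with positive weights, of points satisfying $v\ge u^2$, then all of these points have its $u$- and $v$-coordinates.

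**Lemma 7** *In a solution of (10), every set satisfies $v\ge u^2$, and $Z_*$ has no tight point. Each tight point of $Z_j$ has $u=\langle c\rangle$ for some $c\in\mathbb Z_+^\kappa$, with $c_j=0$ if $j\ge1$.*

*Proof* Let $Z$ be a nonempty set among $Z_0,\dots,Z_\kappa,Z_*$, and let $\gamma$ be the maximum of the convex function $u^2-v$ on $Z$. This function is nonpositive at 0 and on $\Theta_1\supseteq\Theta_2$, and $S_\alpha$ multiplies it by $\alpha^2$. Hence $\gamma\le\max\{0,\gamma/4\}$, so $\gamma\le0$. The rules (10c) and $Y_\ell\preceq Z_j$ extend the conclusion to the other sets. Every term then satisfies $v\ge u^2$ as well.

Suppose $Z_j$ has a tight point with first coordinate $u$. By (10a) and (∗∗), either $u=1$, or $Z_j$ has a tight point with first coordinate $p_iu$ for some $i\ne j$. Since $Z_j$ is bounded, repeating this argument must end at $u=1$. This proves the claim for $Z_j$. For $Z_*$ the repetition cannot end, because $\Theta_2$ has no tight point. □

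**Lemma 8** (Solutions contain whole runs) *If $[c,w]\in X_\ell$ in a solution of (10), then the machine runs forever from $(\ell,c,w)$. Every configuration $(\tilde\ell,\tilde c,\tilde w)$ of this run satisfies $[\tilde c,\tilde w]\in X_{\tilde\ell}$.*

*Proof* Terms are convex. Therefore a point in the head of a rule is a convex combination of 0 and at most one point from each term. By (∗∗), if the point is tight and only one term can contain a tight point with the same $u$, then the point belongs to that term. This applies to all rules with a single term. In particular, tight points of $X_\ell$ lie in $Z_0$, and tight points of $Y_\ell$ lie in both $Z_j$ and $X_{\ell'}$.

For an increment, (10d) gives $[c+e_j,w]\in X_{\ell'}$, where $e_j$ is the $j$th unit vector.

Consider a test. If $c_j>0$, then Lemma 7 and unique factorization show that $Y_\ell$ has no tight point with $u=\langle c\rangle$. Hence $[c,w]\in S_{1/p_j}X_{\ell''}$, that is, $[c-e_j,w]\in X_{\ell''}$. If $c_j=0$, then $p_j\langle c\rangle$ is not the code of a counter vector, so the term $S_{1/p_j}X_{\ell''}$ has no such point. Hence $[c,w]\in Y_\ell$, and so $[c,w]\in X_{\ell'}$.

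For a linear step, $Z_*$ has no tight point, so $[c,w]\in R_\ell X_{\ell'}$. Thus $w\in H$ and $[c,\theta_\ell(w)]\in X_{\ell'}$. The lemma follows by induction on the number of steps. □

**Lemma 9** (Runs give a model) *System (10) has a spanning model that contains, for every configuration $(\ell,c,w)$, a node of type $X_\ell$ with value $[c,w]$ whose height is the running time from this configuration.*

*Proof* For each type, take a node $(c,w,\lambda)$ for every counter vector $c$, payload $w$, and $\lambda\in\{1,2,3\}$, with two exceptions. For $Z_j$ with $j\ge1$, and for $Y_\ell$ where $\ell$ tests $c_j$, require $c_j=0$. For $Z_*$, require $\lambda\ne1$. The value of the node is

$$\big(\langle c\rangle,\lambda\langle c\rangle^2,w\big).$$

When $\lambda=1$, a node of type $X_\ell$ has as height the running time from $(\ell,c,w)$, and a node of type $Y_\ell$ has as height the running time from $(\ell',c,w)$. All other nodes have infinite height.

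In (10a) and (10b), a node with $c=0$ is labeled by the term $\Theta_1$ or $\Theta_2$, and any node of type $Z_0$ serves as its successor. A node with $c\ne0$ is labeled by the term for the least $i$ with $c_i>0$, and its successor is $(c-e_i,w,\lambda)$.

In (10c), and in the two rules with head $Y_\ell$, the successor is $(c,w,\lambda)$, of the required type. In the remaining rules, the label is the term that matches the action of the machine. The successor carries the resulting counters and payload, and the same $\lambda$. If the machine stops, the label is $Z_*$. The successor is then $(c,w,\lambda)$ if $\lambda\ne1$; if $\lambda=1$, the height is 0 and no successor is needed. In every case the values lie in the required relation, and the height drops by at most one.

Labels do not depend on $\lambda$, and values are affine in $\lambda$. Hence, within each type that has nodes with $\lambda=1$,

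$$\varphi(c,w,1)=2\varphi(c,w,2)-\varphi(c,w,3).$$

Nodes with $\lambda\ne1$ have infinite height, so the model is spanning. □

## 6 The reach of sparse cuts

Given a machine with first line $\ell_0$ and an integer $K\ge d$, let $P=P(m)$ be the polytope that Theorem 6 provides for system (10) and the model of Lemma 9. It has $O(K^4)$ variables, with a constant depending on the machine. From now on, $(u,v,w)$ denotes the register of type $X_{\ell_0}$ in cell 1. Lemmas 2 and 8 give the first of the following facts, and Theorem 6 and Lemma 9 give the second.

(A) Suppose a set that is stable for $\mathcal E_d$, and satisfies the constraints of $P$, contains a point with $(u,v,w)=[c,\bar w]$. Then the machine runs forever from $(\ell_0,c,\bar w)$.

(B) If the running time from $(\ell_0,c,\bar w)$ is at least $(K+2)t$, then $\mathcal L_K^t(P\cap\{(u,v,w)=[c,\bar w]\})$ is nonempty.

### 6.1 Closing the gap

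A counter machine receives its input $N$ in the first counter, with all other counters at zero.

**Theorem 10** *Fix a counter machine $\mathcal M$. For every $K\ge2$ there is a mixed 0–1 polytope $P$ with $O(K^4)$ variables, including continuous variables $u$ and $v$, such that for every integer $N\ge0$ the program*

$$\min\{z:\ x\in P_{IP},\ z\in\{0,1\},\ u=2^{-N}(1-z),\ v=4^{-N}(1-z)\} \tag{11}$$

*has LP value 0 and optimal value 1, and the following hold.*

1. *If $\mathcal M$ halts on $N$, then $z\ge1$ has a derivation by lift-and-project cuts with at most two nonzeros each.*
2. *If $\mathcal M$ runs for at least $(K+2)t$ steps on $N$, then the minimum of $z$ is still 0 after $t$ rounds of all $\mathcal L_K$-cuts.*

*Proof* Add a counter to $\mathcal M$ and increment it before every original instruction. This preserves halting and does not shorten any run. An infinite run now passes through infinitely many counter vectors. Construct $P$ for this machine with $d=2$, and let $P_N$ be the relaxation of (11). At $z=0$, the two equations say that $(u,v)$ is the code of the initial counter vector.

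The LP value is 0, since any register values extend to a point of $P$. The point with $x=0$ and $z=1$ is feasible.

Suppose that (11) has a feasible point with $z=0$. This single point forms a stable set, so Lemma 2 gives a solution in which each $X_\ell$ is the convex hull of $m$ register values. By Lemma 8, the run is infinite and the codes of its configurations all lie in these sets. By Lemma 7 and (∗∗), each such code equals the value of some register. Only finitely many counter vectors can therefore occur, a contradiction. Thus the optimal value is 1.

If the machine halts, then by Lemma 1 and (A) the closure $\mathcal E_2^\infty(P_N)$ has no point with $z=0$. By compactness, one of the polytopes $Q_t$ of Lemma 1 has no such point. The inequality $z\ge1$ is an $\mathcal E_2$-cut for this polytope, which proves statement 1. Statement 2 follows from (B) and (3). □

**Corollary 11** *Let $K\ge2$, and let $\mathcal M$ have an undecidable halting set. Consider any class of cuts that, on mixed 0–1 polytopes, includes all $\mathcal E_2$-cuts and consists of $\mathcal L_K$-cuts. On the programs (11), the following hold.*

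1. *The class closes either all of the gap or none of it, and it is undecidable which.*
2. *Among the programs on which it closes the gap, no computable function of $N$ bounds the number of rounds needed to raise the LP value above 0. Nor does one bound the number of bits needed in the coefficients, however many cuts are used.*
3. *Every procedure that always terminates and adds only cuts from the class closes none of the gap on infinitely many programs where the class can close all of it.*

*Proof* The first statement is immediate from Theorem 10. If $\mathcal M$ halts after $\tau$ steps, then more than $\lfloor\tau/(K+2)\rfloor$ rounds are needed to raise the LP value. A computable bound on the rounds would give a computable bound on $\tau$, and so would decide halting.

With $n$ variables, there are at most $n^K2^{(2b+1)(K+1)}$ inequalities that have at most $K$ nonzeros and at most $b$ bits in each numerator and denominator. Repetitions can be deleted from a derivation. A computable bound on $b$ would therefore give a computable bound on the number of rounds.

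Finally, a procedure violating the third statement would decide halting for all but finitely many $N$, according to whether its final LP value is positive. □

The number $n$ of variables in (11) does not depend on $N$. Once dense cuts are allowed, $n$ rounds of lift-and-project cuts solve every program in the family [3].

### 6.2 Which sets are closures

**Theorem 12** *For a bounded set $C\subseteq\mathbb R^k$, the following are equivalent.*

1. *$C$ is the solution set of a recursively enumerable system of rational linear inequalities.*
2. *For every $K\ge k+3$ there is a mixed 0–1 polytope $P'$ such that $\mathcal E_{k+3}^\infty(P')$ and $\mathcal L_K^\infty(P')$ both have projection $C$ on the same $k$ variables.*
3. *For some $K$, some rational polytope $P'$, and some set of integer variables, $C$ is a coordinate projection of $\mathcal E_K^\infty(P')$ or of $\mathcal L_K^\infty(P')$.*

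*Proof* Clearly 2 implies 3. Assume 3. Given a mapping, we can check whether an inequality is a cut for a rational polytope by solving finitely many LP problems. Derivations can therefore be enumerated, and the polytopes $Q_t$ of Lemma 1 and their projections can be computed. By compactness, the projection of $\bigcap_tQ_t$ is the intersection of the projections. This proves 1.

Assume 1, and choose a positive integer $V$ with $C\subseteq[-V,V]^k$. We build a machine with payload $w=(y,\alpha)\in\mathbb R^k\times\mathbb R$, so that $d=k+3$, and we take $U=kV+3$. Using its counters, the machine runs the enumeration forever. Whenever an inequality appears, it scales it to the form $f^Ty+f_0\le0$ with integer coefficients and expands

$$(f,f_0)=\sum_{l=0}^{b-1}2^l\,(f^{(l)},f_0^{(l)}),\qquad(f^{(l)},f_0^{(l)})\in\{-1,0,1\}^{k+1}.$$

It then sets $\alpha\leftarrow0$ and, for $l=0,\dots,b-1$, performs

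$$\alpha\leftarrow\tfrac12\big(\alpha+(f^{(l)})^Ty+f_0^{(l)}\big).$$

Only finitely many different linear steps are involved. Each preserves the polytope $\|y\|_\infty\le V$, $|\alpha|\le kV+1$, which we take as its domain $H$. At the end, $\alpha=2^{-b}(f^Ty+f_0)$. One more linear step stops the machine unless $\alpha\le0$.

Started with zero counters and payload $(y,0)$, where $\|y\|_\infty\le V$, this machine runs forever exactly when $y\in C$. Let

$$P'=P\cap\{u=v=1,\ \alpha=0,\ \|y\|_\infty\le V\}.$$

By (A), the projection of $\mathcal E_d^\infty(P')$ on $y$ is contained in $C$. For $\bar y\in C$, fact (B) and monotonicity show that every $\mathcal L_K^t(P')$ has a point with $y=\bar y$. By compactness, so does $\mathcal L_K^\infty(P')$. Since $\mathcal L_K^\infty(P')\subseteq\mathcal E_d^\infty(P')$, statement 2 follows. □

For example, a closure can project onto a round disk, or onto a single irrational point. In the second case $P'$ necessarily has no mixed-integer solution. For objective bounds we can insist on feasibility.

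**Corollary 13** *Let $\gamma\in[0,1]$. There is a feasible bounded mixed 0–1 program whose minimum over the $\mathcal E_4$-closure is $\gamma$ if and only if $\gamma$ is the limit of a computable nondecreasing sequence of rationals. The same holds for the $\mathcal L_K$-closure, for every $K\ge4$.*

*Proof* The LP values over the polytopes $Q_t$ form such a sequence. Conversely, take the machine from the preceding proof for $C=[\gamma,1]$ and $V=1$. Add to $P$ a binary variable $z$ and the constraints

$$u=v=1-z,\qquad\alpha=0,\qquad0\le y\le1,$$

and minimize $y+z$. Setting $z=1$ and all other variables to zero is feasible.

By (A), points of the $\mathcal E_4$-closure with $z=0$ have $y\ge\gamma$. Points with $z=1$ have $y+z\ge1$. Stability, applied to the variables $y,z$, gives $y+z\ge\gamma$ on the whole closure. By (B), (3) and compactness, the $\mathcal L_K$-closure contains a point with $z=0$ and $y=\gamma$. Both minima therefore equal $\gamma$. □

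Taking $\gamma=\sum2^{-N-1}$, summed over an undecidable halting set, gives a single program whose best sparse-cut bound is not a computable number.

### 6.3 Mappings with one continuous coordinate

The cuts in Theorem 10 come from projections on two continuous variables and one binary variable. The second continuous coordinate cannot be dropped. To show this, we use Tarski's theorem [21] that quantifiers can be effectively eliminated from first-order formulas over the ordered field of real numbers.

**Theorem 14** *Let $P$ be a rational polytope, and let $\mathcal C$ be a finite catalog in which every mapping has $Gx=(g^Tx,Mx)$ for some rational vector $g$ depending on the mapping. Then $\mathcal C^\infty(P)$ is a polytope whose vertices are algebraic and can be computed from $P$, $I$ and $\mathcal C$.*

*Proof* For each mapping, $Mx$ takes finitely many integer values on $P$. A *profile* $\pi$ chooses, for each mapping, a subset of these values, and a real interval $[l_a,u_a]$ for each chosen value $a$. Let $F(\pi)$ be the polytope of points $x\in P$ such that, for each mapping, $Gx$ lies in the convex hull of the segments $[l_a,u_a]\times\{a\}$. Call $\pi$ *attained* if, for each mapping, the endpoints of all these segments belong to $GF(\pi)$. By (2), $F(\pi)$ is stable whenever $\pi$ is attained.

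Conversely, if $F\subseteq P$ is stable, then each $GF_M$ is a union of such segments. These segments form a profile $\pi$ with $F\subseteq F(\pi)$, and this profile is attained. By Lemma 1, the closure is therefore one of the polytopes $F(\pi)$, and it is the union of $F(\pi)$ over all attained profiles.

This union is defined by a first-order formula with rational coefficients that can be written down from the input. The same is true of its set of extreme points. That set is finite, so quantifier elimination computes its elements as algebraic points. □

On mixed 0–1 programs, the theorem covers the disjunctive mappings $x\mapsto(c^Tx,x_J)$ of [5], taken over all trees that branch on at most $k$ variables, since the complete tree on $J$ gives the strongest cuts.

It also locates the threshold for coordinate projections. Consider the catalog of all projections on at most $k$ variables, with integrality imposed on those that belong to $I$. A projection without an integer variable removes no point, so for $k\le2$ the closure is computable by Theorem 14. For $k\ge3$, the cuts include all $\mathcal E_2$-cuts and are $\mathcal L_k$-cuts, and Corollary 11 applies.

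## 7 Conclusions and further questions

For bounded mixed 0–1 programs, no algorithm can estimate how much of the gap is lost by restricting to sparse cuts. No computable limit on rounds or on precision is always sufficient either. These are worst-case statements about constructed instances, and they do not conflict with the good behavior reported in [5]. The lower bound in Theorem 10 applies to every rule for selecting $\mathcal L_K$-cuts. The upper bound asserts that a derivation exists, and that derivation may use cuts that the current LP optimum does not violate.

Our construction allows $K$ to be of order $n^{1/4}$. We do not know whether undecidability persists when cuts may involve a fixed positive fraction of the variables, for example nine tenths. It would also be useful to know the complexity of optimizing over the closure in Theorem 14, and to identify classes of formulations on which mappings with several continuous coordinates converge at a computable rate.
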